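# Recovering time-dependent input constraints from optimal initial controls: uniqueness and non-uniqueness for FBSDEs with nonlinear adjoint functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic linear-quadratic problem with quadruple controls, the optimal initial controls are deterministic functions of the initial state. We ask whether they determine a deterministic, time-dependent constraint on the process controls. We treat constant coefficients, state-independent drift, additive noise and no running state cost, under rank conditions. Without noise the answer is no. With nondegenerate noise, full-dimensional moving polytopes with finitely many edge directions are determined within the class of compact convex constraints having one-sided limits in time. This requires that the edge lengths stay away from zero, or that both constraints compared are piecewise Hölder of order greater than 1/2. Arbitrary convex bodies are determined within the piecewise constant class. Time regularity cannot be dropped: a continuum of measurable interval constraints produces exactly the same initial controls.

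**Keywords.** FBSDE; nonlinear adjoint function; input constraint; inverse problem; convex integration.

## 1 Introduction

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$. Let $\mathbb F=\{\mathscr F_t\}$ be its augmented filtration.

The optimality conditions of a stochastic control problem form a coupled forward-backward stochastic differential equation (FBSDE). Yu [2] and Tian and Yu [3] solved such equations under domination-monotonicity conditions. Wu [1], following work of Liu, Niu, Wang and Yu cited there, considers nonlinear adjoint functions and two initial couplings. One application in [1] has two initial controls $\xi_1,\xi_2$ and two process controls $u_1,u_2$ confined to a moving convex set $U(t)$. The adjoint function is then a projection onto $U(t)$.

We study the following case of that problem. For $i=1,2$, the states in $\mathbb R^n$ satisfy

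$$dX_i=(B_iu_i+\tau\bar B_i\mathbb E[u_i])\,dt+\kappa_i\,dW,\qquad X_i(0)=H\xi_i+x_0. \tag{1.1}$$

**Problem (LQ-IC).** With $X=X_1+X_2$, minimize

$$\frac12\sum_{i}\langle M_i\xi_i,\xi_i\rangle+\frac12\mathbb E\Big[\langle GX(T),X(T)\rangle+\sum_i\int_0^T\langle R_iu_i,u_i\rangle\,dt\Big] \tag{1.2}$$

over $\xi_i\in\mathbb R^m$ and adapted square-integrable $u_i$ with $u_i(t)\in U(t)$. All matrices are constant, $G,M_i,R_i$ are positive definite, and $U(\cdot)$ is deterministic.

The initial controls are chosen before any noise is seen, but they anticipate all later constraints. This suggests a question.

**Inverse problem.** Does the function $x_0\mapsto\xi_1^*(x_0)$ determine the schedule $t\mapsto U(t)$?

Under rank conditions, Section 5 reduces the question to the system

$$\begin{cases}dX(t)=-g(t,Y(t))\,dt+\sigma\,dW(t),& X(0)=x\in\mathbb R^k,\\ dY(t)=Z(t)\,dW(t),& Y(T)=X(T).\end{cases} \tag{1.3}$$

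Here $-g$ is the adjoint function of [1], and the observation is the *response* $\Lambda_g(x):=Y(0)$.

If $\sigma=0$, then $Y$ is a constant $y$, and $x=y+\int_0^Tg(t,y)\,dt$. Reversing or rearranging the schedule therefore leaves the response unchanged. We show that noise removes this ambiguity for regular polyhedral schedules (Theorem 3.3) and for piecewise constant convex bodies (Theorem 3.4). For merely measurable schedules, uniqueness fails even with noise (Theorem 3.5). Continuously moving non-polyhedral sets and random constraints are not treated.

Two lines of earlier work are closest. The first is inverse optimal control, which goes back to Kalman [4]. Recent results recover costs from optimal processes [5, 6], or finitely many constraint parameters from observed actions [7]. The second observes a value function at one time. Colombo and Perrollaz [8] and Esteve and Zuazua [9] describe the possible initial data when the Hamiltonian is known. Liu, Mou and Zhang [10] recover mean-field costs that are analytic in the density by varying the initial distribution.

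Our problem differs in three ways. The unknown is a set-valued function of time. No trajectory or process control is observed. Finally, the data are one solution of the parabolic equation (3.2) at one time, so we cannot linearize in the data. We know of no earlier uniqueness result for this problem.

Several ideas in the proofs have earlier sources. The half-line argument is related to Micu and Zuazua [11]. The total variation estimate is a weighted parabolic version of Novikov's argument for the inverse potential problem [12, 13]. Non-uniqueness uses the Baire category method of Cellina [14], in the form used by De Lellis and Székelyhidi [15]. No theorem of [1] is needed.

## 2 Notations

We write $[q]_\alpha^\beta=\min\{\beta,\max\{\alpha,q\}\}$. For a compact convex set $K$, let $s_K(\theta)=\max_{u\in K}\langle\theta,u\rangle$, and let $K^\theta$ be the face on which the maximum is attained. The space $W^{1,2}_p$ consists of functions with one time derivative and two space derivatives in $L^p$. The letter $C$ denotes constants that may change.

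Fix a positive definite matrix $R$. For nonempty closed convex sets $U(t)\subset\mathbb R^k$, put

$$g_U(t,y)=\operatorname*{argmin}_{u\in U(t)}\Big\{\tfrac12\langle Ru,u\rangle-\langle y,u\rangle\Big\},\qquad \Lambda_U=\Lambda_{g_U}.$$

1. $U$ is a *schedule* if $g_U$ is Borel and $\operatorname{dist}(0,U(t))$ is bounded.
2. A function of time is *regulated* if it has one-sided limits everywhere. For schedules, we require compact values and use the Hausdorff distance. Regulated functions are bounded and have at most countably many discontinuities.
3. $U$ is *polyhedral* if every $U(t)$ is a polytope whose edges are parallel to members of one finite set $E$ of pairwise nonparallel unit vectors. Bounded nonempty sets $\{u:Nu\le c(t)\}$, with a fixed matrix $N$, are examples.
4. "Piecewise" refers to a finite partition of $[0,T]$.

## 3 Identifiability of the adjoint function

The results of this section are proved in the Appendix.

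### 3.1 Assumptions

**Assumption 1.** The function $g$ is Borel, $g(\cdot,0)$ is bounded, and for some $L>0$,

$$\langle g(t,y)-g(t,y'),y-y'\rangle\ge L^{-1}|g(t,y)-g(t,y')|^2.$$

Every $g_U$ satisfies this assumption, since $g_U(t,y)$ is the projection of $R^{-1}y$ onto $U(t)$ for the inner product $\langle R\cdot,\cdot\rangle$.

**Assumption 2.** The schedules $U,\tilde U$ are regulated, $U$ is polyhedral, and one of the following holds:

- (a) the lengths of all edges of all the polytopes $U(t)$ have a positive lower bound;
- (b) both schedules are piecewise Hölder continuous with an exponent greater than $1/2$.

The schedule $\tilde U$ is not assumed to be polyhedral. Case (a) needs no modulus of continuity. Case (b) allows faces to appear and disappear continuously.

### 3.2 Preliminary estimates

**Lemma 3.1.** Under Assumption 1, the following hold.

(i) System (1.3) has a unique square-integrable solution. The response is a bijection of $\mathbb R^k$, with

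$$|\Lambda_g(x)-\Lambda_g(x')|\le|x-x'|,\qquad \langle\Lambda_g(x)-\Lambda_g(x'),x-x'\rangle\ge\frac{|x-x'|^2}{(1+LT)^2}. \tag{3.1}$$

(ii) Suppose that $g_j$ satisfy Assumption 1 with common bounds and that $\int_0^tg_j(s,y)\,ds\to\int_0^tg(s,y)\,ds$ for all $t,y$. Then $\Lambda_{g_j}\to\Lambda_g$ pointwise.

(iii) Let $v(t,\cdot)$ be the response of the system started at time $t$. It satisfies (3.1). If $a:=\sigma\sigma^\top$ is positive definite, then $v,Dv\in W_p^{1,2}((0,T)\times\mathcal O)$ for every ball $\mathcal O$ and every $p<\infty$, and

$$v_t+\tfrac12\sum_{i,j}a_{ij}\partial_{ij}v=(Dv)\,g(t,v),\qquad v(T,x)=x. \tag{3.2}$$

In particular, $v$, $Dv$ and $D^2v$ are continuous. If $g$ is bounded, so is $v(t,x)-x$.

### 3.3 Uniqueness

The central step is one-dimensional.

**Lemma 3.2.** Let $k=1$, $\sigma\ne0$, $r>0$, and

$$g(t,q)=g_0(t)+r^{-1}[q]_{\alpha(t)}^{\beta(t)},\qquad \tilde g(t,q)=\tilde g_0(t)+r^{-1}[q]_{\tilde\alpha(t)}^{\tilde\beta(t)}.$$

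Here $g_0,\tilde g_0$ are bounded and Borel, and $\alpha\le\beta$, $\tilde\alpha\le\tilde\beta$ are regulated. Assume that either

- (a) $\beta-\alpha$ takes values in $\{0\}\cup[\ell,\infty)$ for some $\ell>0$, or
- (b) all four endpoints are piecewise Hölder with an exponent greater than $1/2$.

If $\Lambda_g(x)=\Lambda_{\tilde g}(x)$ for all large $|x|$, then the open intervals $(\alpha(t),\beta(t))$ and $(\tilde\alpha(t),\tilde\beta(t))$ coincide for almost every $t$. Both may be empty.

**Theorem 3.3.** Let Assumption 2 hold, and let $\sigma^\top e\ne0$ for every $e\in E$. The following are equivalent.

1. $\Lambda_U=\Lambda_{\tilde U}$ outside some ball.
2. $\Lambda_U=\Lambda_{\tilde U}$ on $\mathbb R^k$.
3. There is a bounded measurable $c$ with $\int_0^Tc(t)\,dt=0$ such that, for almost every $t$,
$$\tilde U(t)=U(t)+c(t),\qquad \langle Rc(t),u-u'\rangle=0\quad\text{for all }u,u'\in U(t).$$

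In particular, if every $U(t)$ has nonempty interior, equal responses imply $U=\tilde U$ almost everywhere.

**Remark 3.1.** One scalar Brownian motion can satisfy the noise condition in any dimension. The condition cannot be omitted. For boxes and $R=I$ the coordinates decouple, and the schedule of a noiseless coordinate can be reversed without changing the response.

**Theorem 3.4.** Let $\sigma\sigma^\top$ be positive definite. Let $U,\tilde U$ be piecewise constant schedules of compact convex sets, with every $U(t)$ having nonempty interior. If $\Lambda_U=\Lambda_{\tilde U}$ on $\mathbb R^k$, then $U=\tilde U$ except at finitely many times.

### 3.4 Non-uniqueness

**Theorem 3.5.** Let $k=1$, $R=1$ and $\sigma\ne0$. Let $m$ be a smooth positive probability density on an open interval $I\subset(0,\infty)$, and put

$$g_m(y)=\int_I[y]_{-b}^{b}\,m(b)\,db.$$

Let $\bar I$ be the closure of $I$ in $[0,\infty]$. There is a continuum of Borel functions $b:[0,T]\to\bar I$, no two equal almost everywhere, whose schedules $U(t)=\{u\in\mathbb R:|u|\le b(t)\}$ all satisfy $\Lambda_U=\Lambda_{g_m}$ on $\mathbb R$.

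**Remark 3.2.** For $I=(1,2)$, these are intervals with lengths between $2$ and $4$. Thus Theorem 3.3 becomes false in case (a) if "regulated" is replaced by "measurable and uniformly bounded".

## 4 Application to linear-convex problems

Consider the scalar system $dX_i=u_i\,dt+dW$, $X_i(0)=x_0+\xi_i$, with cost

$$\tfrac12(\xi_1^2+\xi_2^2)+\mathbb E\Big[\tfrac14(X_1(T)+X_2(T))^2+\int_0^T\big(f(u_1)+f(u_2)\big)\,dt\Big].$$

Let Problem (LC) be the unconstrained problem with $f(u)=e^{|u|}-|u|-1$, the running cost in the example of [1, Section 4]. Let Problem (LQ$_b$) have $f(u)=u^2/2$ and the constraints $|u_i(t)|\le b(t)$. It is a case of Problem (LQ-IC).

**Theorem 4.1.**

(i) There is a continuum of essentially different Borel functions $b:[0,T]\to[1,2]$ for which the problems (LQ$_b$) have the same optimal initial controls at every $x_0$.

(ii) There is a continuum of essentially different Borel functions $b:[0,T]\to[0,\infty]$ for which (LQ$_b$) and (LC) have the same optimal initial controls at every $x_0$.

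*Proof.* Put $\bar X=(X_1+X_2)/2$ and $Y(t)=\mathbb E[\bar X(T)\mid\mathscr F_t]$. By strict convexity, controls satisfying

$$\xi_i=-Y(0),\qquad u_i=-g(t,Y(t))$$

are the unique optimal ones. Here $g(t,y)=[y]_{-b(t)}^{b(t)}$ for (LQ$_b$), and $g(y)=\operatorname{sgn}(y)\ln(1+|y|)$ for (LC).

These conditions say that $(\bar X,Y)$ solves (1.3) from $x_0-Y(0)$. Hence $-\xi_i^*$ is the unique root of $y=\Lambda_g(x_0-y)$, and it depends on $g$ only through $\Lambda_g$.

For (i), apply Theorem 3.5 with $I=(1,2)$. For (ii), take $I=(0,\infty)$ and $m(b)=(1+b)^{-2}$. Then $g_m(0)=0$ and $g_m'(y)=(1+|y|)^{-1}$, so $g_m$ is the function belonging to (LC). ∎

## 5 Application to linear-quadratic problems with input constraints

We return to (1.1)–(1.2), with any $\tau\in\mathbb R$. Put $\kappa=\kappa_1+\kappa_2$ and

$$B=(B_1,B_2),\quad \bar B=(\bar B_1,\bar B_2),\quad R=\operatorname{diag}(R_1,R_2),\quad K=U\times U,\quad u=(u_1,u_2).$$

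If $B_1=B_2$, $\bar B_1=\bar B_2$ and $R_1=R_2$, the two optimal process controls coincide. In that case put instead $B=2B_1$, $\bar B=2\bar B_1$, $R=2R_1$, $K=U$ and $u=u_1$.

**Assumption 3.** The matrices $H^\top$, $B$ and $B_\tau:=B+\tau\bar B$ are injective, and $B^\top G\kappa$ has full row rank.

The problems (LQ$_b$) of Section 4 satisfy this assumption.

**Theorem 5.1.** Let Assumption 3 hold, and let every $U(t)$ have nonempty interior. Suppose that $U,\tilde U$ either satisfy Assumption 2 or are both piecewise constant with compact values. If they give the same $\xi_1^*(x_0)$ for every $x_0\in\mathbb R^n$, then $U=\tilde U$ almost everywhere.

*Proof.* The cost is continuous and uniformly convex on a closed convex set. It therefore has a unique minimizer, characterized by the first-order conditions. With $Y(t)=\mathbb E[GX(T)\mid\mathscr F_t]$ and $y=Y(0)$, these are

$$\xi_i=-M_i^{-1}H^\top y,\qquad u(t)=g_K(t,p(t)),\qquad p(t)=-B^\top Y(t)-\tau\bar B^\top y. \tag{5.1}$$

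Put $S=\int_0^Tu\,dt$ and $P=B^\top GB>0$. We have

$$X(T)=2x_0+H(\xi_1+\xi_2)+BS+\tau\bar B\,\mathbb ES+\kappa W(T). \tag{5.2}$$

Thus $p$ is a martingale, and $p(T)+PS+B^\top G\kappa W(T)$ is deterministic. It follows that $P^{-1/2}p$ is the backward component of (1.3) for the schedule $P^{1/2}K$, the weight $P^{-1/2}RP^{-1/2}$, and $\sigma=-P^{-1/2}B^\top G\kappa$.

Let $\Lambda$ be the response of this system and put $y'=-P^{-1/2}B_\tau^\top y$. Then $P^{1/2}\mathbb ES=\Lambda^{-1}(y')-y'$. Taking expectations in (5.2) gives

$$2x_0=\big(G^{-1}+H(M_1^{-1}+M_2^{-1})H^\top\big)y-B_\tau P^{-1/2}\big(\Lambda^{-1}(y')-y'\big). \tag{5.3}$$

Every $y\in\mathbb R^n$ occurs for some $x_0$. To see this, define $x_0$ by (5.3), start the reduced system at $\Lambda^{-1}(y')$, and define the controls by the first two formulas in (5.1). Then $\mathbb E[GX(T)]=y$. The two sides of the third formula are martingales with equal means whose terminal values differ by a constant, so they agree.

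Since $H^\top$ is injective, $\xi_1^*(x_0)$ determines $y$. Since $B_\tau$ is injective and $B_\tau^\top$ is surjective, (5.3) then determines $\Lambda^{-1}$ everywhere.

The hypotheses on the schedules are preserved by $U\mapsto P^{1/2}K$, and $\sigma\sigma^\top>0$. Theorem 3.3 or Theorem 3.4 completes the proof. ∎

## 6 Appendix

### 6.1 Proofs of the results in Section 3

The parabolic facts (P1)–(P4) used below are stated in Section 6.2.

#### Proof of Lemma 3.1

For $\eta\in L^2(\mathscr F_T;\mathbb R^k)$, set

$$\mathcal G(\eta)=\int_0^Tg(t,\mathbb E[\eta\mid\mathscr F_t])\,dt.$$

By martingale representation, (1.3) is equivalent to $\eta+\mathcal G(\eta)=x+\sigma W(T)$, with $\eta=X(T)$. The map $\mathcal G$ is $LT$-Lipschitz, and conditioning under the integral shows that it is monotone. Hence $\mathrm{id}+\mathcal G$ is a bijection with a $1$-Lipschitz inverse.

For two starting points, the differences satisfy

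$$\|\hat\eta\|^2\le\langle\mathbb E\hat\eta,\hat x\rangle,\qquad |\hat x|\le(1+LT)\|\hat\eta\|.$$

Since $\Lambda_g(x)=\mathbb E\eta$, this proves (3.1), and hence (i).

For (ii), we have $\|\eta_j-\eta\|\le\|\mathcal G_j(\eta)-\mathcal G(\eta)\|$. Approximating the continuous path $Y$ uniformly by step functions shows that $\mathcal G_j(\eta)\to\mathcal G(\eta)$ almost surely. The convergence is dominated by $C(1+\sup_t|Y(t)|)\in L^2$.

For (iii), extend $g$ by zero to $[-1,T+1]$ and use the horizon $T+1$. This leaves $v$ unchanged on $[0,T]$. Uniqueness and Lipschitz dependence give the usual flow identity $Y(t)=v(t,X(t))$ and the continuity of $v$. Thus $v(t,x)=\mathbb E[X^{t,x}(T+1)]$ for an SDE whose drift $-g(t,v(t,x))$ is Lipschitz in $x$.

Mollify this drift. The corresponding expectations solve the Kolmogorov equations, have uniformly bounded gradients, and converge locally uniformly to $v$. By (P1), $v\in W^{1,2}_{p,\mathrm{loc}}$ and (3.2) holds. The spatial derivatives of the right side of (3.2) are then in $L^p_{\mathrm{loc}}$, so (P1) also applies to $Dv$.

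Finally, $v(t,x)-x=-\mathbb E\int_t^Tg(s,Y(s))\,ds$, which gives the last assertion. ∎

We record two consequences. Translating both $X$ and $Y$ by a vector $y_0$ gives

$$\Lambda_g(x+y_0)-y_0=\Lambda_{g(\cdot,\,\cdot+y_0)}(x). \tag{6.1}$$

If $k=1$ and $a>0$, let $\Xi(t,\cdot)$ be the inverse of $v(t,\cdot)$. The change of variables $(t,x)\mapsto(t,v(t,x))$ is locally bi-Lipschitz. The chain rule shows that $\Xi_q$ is bounded above and away from zero, belongs to $W_p^{1,2}$ on bounded rectangles for all $p<\infty$, and satisfies

$$\Xi_t=\frac a2\Big(\frac1{\Xi_q}\Big)_q-g(t,q),\qquad \Xi(T,q)=q. \tag{6.2}$$

In these variables the unknown adjoint function is a source term.

#### Proof of Lemma 3.2

Sort the four endpoints as $q_1(t)\le q_2(t)\le q_3(t)\le q_4(t)$. Choose $Q$ with $|q_i|<Q-2$, and put $z=\Xi_q-\tilde\Xi_q$.

**Step 1: $z$ vanishes outside the two intervals.** Let

$$\Gamma(t)=\int_t^Tg(t',+\infty)\,dt',\qquad v^+(t,x)=v(t,x+\Gamma(t)),$$

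and define $\tilde\Gamma,\tilde v^+$ similarly. By (6.1) and Lemma 3.1(ii), $x-\Lambda_g(x)\to\Gamma(0)$ as $x\to+\infty$. Hence $\Gamma(0)=\tilde\Gamma(0)$. Moreover,

$$v^+_t+\tfrac a2v^+_{xx}=\big(g(t,v^+)-g(t,+\infty)\big)v_x^+,$$

and the right side vanishes where $v^+>\beta(t)$.

The difference $D=v^+-\tilde v^+$ is bounded and vanishes at $t=T$. For a large $x_1$, it solves the backward heat equation on $x>x_1$, and $D(0,x)=0$ there. The half-line Poisson formula gives

$$0=\int_0^TD(t,x_1)\,\frac{x}{\sqrt{2\pi at^3}}\,e^{-x^2/(2at)}\,dt\qquad(x>0).$$

Uniqueness of the Laplace transform in the variable $1/t$ yields $D(\cdot,x_1)=0$. Therefore $D=0$ on $[0,T]\times[x_1,\infty)$.

Let $t\in(0,T)$ be a continuity point of the endpoints. Consider the half-line on which both $v^+(t,\cdot)$ and $\tilde v^+(t,\cdot)$ exceed $q_4(t)$. Near each of its points, both functions solve the backward heat equation, so they are analytic in $x$. They therefore agree on this half-line, and both equal $q_4(t)$ at its endpoint. Their inverses thus agree on $(q_4(t),\infty)$.

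The same argument applies at $-\infty$. At every such $t$, we obtain

$$z(t,q)=z_q(t,q)=0\qquad\text{for }q\notin(q_1(t),q_4(t)). \tag{6.3}$$

By continuity, $z=0$ for $|q|\ge Q-2$ at all times.

**Step 2: a weighted equation.** From now on we use the time $s=T-t$. Differentiating (6.2) gives

$$z_s=(Az)_{qq}+r^{-1}F,\qquad z(0,\cdot)=0, \tag{6.4}$$

where

$$A=\frac{a}{2\Xi_q\tilde\Xi_q},\qquad F=\mathbf 1_{(\alpha,\beta)}-\mathbf 1_{(\tilde\alpha,\tilde\beta)}.$$

At each time, $F$ equals a constant $F_-\in\{\pm1\}$ on the *lower gap* $(q_1,q_2)$ and a constant $F_+\in\{\pm1\}$ on the *upper gap* $(q_3,q_4)$. It vanishes almost everywhere else. For an empty gap, set the corresponding constant equal to zero.

It suffices to prove $z\equiv0$, since (6.4) then gives $F=0$. Let $s_0$ be the largest time such that $z=0$ on $[0,s_0]\times\mathbb R$, and suppose $s_0<T$. We show that $z$ vanishes for a little longer.

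Given $q_0\in(-Q,Q)$, use (P2) to solve $\rho_s=(A\rho)_{qq}$ for $s>s_0$ and $|q|<2Q$. Take zero lateral data and a smooth compactly supported initial value equal to $e^{-(q-q_0)^2}$ on $[-Q,Q]$.

Both $\rho$ and $\rho_q$ are continuous. Hence $\rho>0$ on $\mathcal R=[s_0,s_1]\times[-Q,Q]$ for $s_1$ close to $s_0$. We decrease $s_1$ when needed. On $\mathcal R$, the function $N=z/\rho$ satisfies

$$\mathcal LN:=N_s-AN_{qq}-A_1N_q=\omega F,\qquad A_1=\frac{2(A\rho)_q}{\rho},\quad \omega=\frac1{r\rho}. \tag{6.5}$$

The coefficients are bounded, and $N$ vanishes at $s=s_0$ and near $q=\pm Q$.

**Step 3: both gaps close as $s\downarrow s_0$.** Put $q_i^0=q_i(s_0+)$, and suppose $q_3^0<q_4^0$. Let $q_*$ be their midpoint and $\eta=(q_4^0-q_3^0)/4$. After changing the signs of $N$ and $F$ if necessary, for $s$ near $s_0$ we have $F=1$ on $|q-q_*|\le\eta$ and $F\ge0$ on $q\ge q_*$.

Comparison gives $|N|\le C_1(s-s_0)$. Put $\omega_0=\min_{\mathcal R}\omega$ and $C_2=(C_1+\omega_0)/\eta^2$. For a short time,

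$$(s-s_0)\big(\omega_0/2-C_2(q-q_*)^2\big)$$

is a subsolution of (6.5) on $|q-q_*|<\eta$ and lies below $N$ on the parabolic boundary. Hence $N(s,q_*)>0$ for small $s-s_0>0$.

On $q_*<q<Q$, the function $N$ is a supersolution with nonnegative boundary values. By (P3), it is positive inside. This contradicts its vanishing near $Q$.

Thus $q_3^0=q_4^0$, and likewise $q_1^0=q_2^0$.

**Step 4: the case $q_2^0<q_3^0$.** Take $q_0=(q_2^0+q_3^0)/2$ in Step 2, and put $\eta=(q_3^0-q_2^0)/4$. For a short time, the lower gap lies below $q_0-\eta$ and the upper gap lies above $q_0+\eta$. By continuity of $\rho_q$, we may also assume

$$\omega_q\le0\ \text{ on }[-Q,q_0-\eta],\qquad \omega_q\ge0\ \text{ on }[q_0+\eta,Q]. \tag{6.6}$$

The function $\zeta=N_q$ is continuous, belongs to $L^2(s_0,s_1;H_0^1(-Q,Q))$, and satisfies

$$\zeta_s=(A\zeta_q+A_1\zeta+\omega F)_q.$$

The expression in parentheses vanishes near $\pm Q$.

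Let $\chi_\pm(s)$ be smooth functions with values in $[-1,1]$. Choose a smooth $\chi(s,q)\in[-1,1]$ equal to $\chi_-$ below $q_0-\eta$ and to $\chi_+$ above $q_0+\eta$. With $S_\delta(y)=[y/\delta]_{-1}^1$, define

$$\Theta(s,q,y)=S_\delta(y)+\chi(s,q)\big(1-|S_\delta(y)|\big),\qquad \varphi=\Theta(s,q,\zeta).$$

Then $|\Theta|\le1$ and $0\le\Theta_y\le2\delta^{-1}\mathbf 1_{\{|y|<\delta\}}$. Also, $\varphi=\chi$ wherever $\zeta=0$.

The primitive $\int_0^y\Theta\,dy'$ differs from $|y|$ by at most $2\delta$, and its $s$-derivative is $O(\delta)$. Testing the equation with $\varphi$ therefore gives, for $s'\in(s_0,s_1]$,

$$\int|\zeta(s',q)|\,dq=O(\delta)-\int_{s_0}^{s'}\!\!\int(A\zeta_q+A_1\zeta)\varphi_q-\int_{s_0}^{s'}\!\!\int\omega F\varphi_q. \tag{6.7}$$

Here $\varphi_q=\Theta_y\zeta_q+\chi_q(1-|S_\delta(\zeta)|)$. Dropping the nonpositive term $-A\Theta_y\zeta_q^2$, we bound the middle term of (6.7) above by

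$$C\iint(|\zeta_q|+\delta)\mathbf 1_{\{|\zeta|<\delta\}}.$$

This tends to zero with $\delta$, because $\zeta_q=0$ almost everywhere on $\{\zeta=0\}$.

For the last term, (6.3) gives $\varphi(s,q_4)=\chi_+(s)$ and $\varphi(s,q_1)=\chi_-(s)$ for almost every $s$. Integrating by parts on the upper gap and using (6.6), we get

$$\begin{aligned}-\int_{q_3}^{q_4}\omega F_+\varphi_q\,dq&\le-F_+\chi_+\,\omega(q_4)+|F_+|\Big(\omega(q_3)+\int_{q_3}^{q_4}\omega_q\,dq\Big)\\&=\omega(q_4)\big(|F_+|-F_+\chi_+\big).\end{aligned}$$

In the same way, the lower gap contributes at most $\omega(q_1)(|F_-|+F_-\chi_-)$. Letting $\delta\to0$ yields

$$\int|\zeta(s',q)|\,dq\le\max_{\mathcal R}\omega\int_{s_0}^{s'}\big(|F_+|-F_+\chi_++|F_-|+F_-\chi_-\big)\,ds.$$

Now let $\chi_+\to F_+$ and $\chi_-\to-F_-$ in $L^1$. It follows that $\zeta=0$, and hence $z=0$, on $\mathcal R$.

**Step 5: all four limits coincide, and (a) holds.** The interval $(\alpha,\beta)$ is then empty for $s$ slightly larger than $s_0$. Thus $F\le0$ and $N\le0$. Since $N$ vanishes near $Q$, (P3) gives $N=0$ on $\mathcal R$.

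**Step 6: all four limits coincide, and (b) holds.** Let the endpoints have Hölder exponent $\vartheta\in(1/2,1]$ and constant $C_0>0$ on $(s_0,s_1]$. Let $\varepsilon(s)$ be the length of the longer gap, with $\varepsilon(s_0)=0$.

If $\varepsilon(s)$ vanishes for all $s$ near $s_0$, then so does $N$. Otherwise there are times $s_*\downarrow s_0$ such that

$$\varepsilon:=\varepsilon(s_*)=\max_{[s_0,s_*]}\varepsilon(s)>0,\qquad \varepsilon\to0.$$

Fix $\lambda\in(1/(2\vartheta),1)$. By (P1), $N_q$ is uniformly $\lambda$-Hölder in $q$. Together with (6.3), this gives $|N|\le M:=C\varepsilon^{1+\lambda}$ on the gaps up to time $s_*$. Thus $F=0$ wherever $|N|>M$. Testing (6.5) with $(\pm N-M)^+$ and using Gronwall's inequality extends the bound to all $q$. Hence

$$|z|\le C\varepsilon^{1+\lambda}\quad\text{on }[s_0,s_*]\times\mathbb R. \tag{6.8}$$

Put $\Delta=(\varepsilon/(100C_0))^{1/\vartheta}$ and $J=[s_*-\Delta,s_*]$. Since $\varepsilon\le2C_0(s_*-s_0)^\vartheta$, we have $J\subset(s_0,s_*]$. For small $\varepsilon$, we also have $\sqrt\Delta\ge4\varepsilon$. Each endpoint moves by at most $\varepsilon/100$ on $J$, so

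$$\|F(s)-F(s_*)\|_{L^1}\le\varepsilon/25\qquad(s\in J).$$

Evaluate the $q_i$ at $s_*$, and assume by symmetry that $q_4-q_3=\varepsilon$. Choose a test function $\psi(q)$ as follows.

- If $q_4-q_1\ge\sqrt\Delta$, take a smooth cutoff $0\le\psi\le1$ that equals $1$ on $|q-q_4|\le\sqrt\Delta/4$, vanishes on $|q-q_4|\ge\sqrt\Delta/2$, and satisfies $|\psi''|\le C/\Delta$. It equals $1$ on the upper gap and $0$ on the lower gap.
- If $q_4-q_1<\sqrt\Delta$, take $\psi(q)=\dfrac{q-(q_1+q_2)/2}{2(q_4-q_1)}$. Its integral is zero over the lower gap and at least $\varepsilon/4$ over the upper gap. Moreover, $|\psi|\le1$ on $[q_1-\varepsilon,q_4+\varepsilon]$. This interval has length at most $3\sqrt\Delta$ and contains the supports of $z(s)$ and $F(s)$ for $s\in J$.

In either case, (6.4) and (6.8) give

$$\frac{\Delta\varepsilon}{5r}\le\frac1r\Big|\int_J\!\int\psi F\Big|=\Big|\Big[\int z\psi\Big]_{s_*-\Delta}^{s_*}-\int_J\!\int Az\psi''\Big|\le C\varepsilon^{1+\lambda}\sqrt\Delta.$$

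Thus $\varepsilon^{1/(2\vartheta)}\le C\varepsilon^\lambda$, which is impossible as $\varepsilon\to0$.

In every case $z$ vanishes beyond $s_0$. This contradiction proves the lemma. ∎

#### Proof of Theorem 3.3

Suppose (3) holds. The cross term $\langle Rc(t),u\rangle$ is constant on $U(t)$, so $g_{\tilde U}=g_U+c$. Since $\int_0^Tc\,dt=0$, the two maps $\mathcal G$ in the proof of Lemma 3.1 coincide. This gives (2), which implies (1).

Now assume (1).

**Step 1: the response determines the responses of the faces.** For each $\theta$,

$$g_U(t,y+\lambda\theta)\longrightarrow g_{U^\theta}(t,y)\qquad(\lambda\to\infty).$$

Indeed, the left side minimizes over $U(t)$ the function

$$\tfrac12\langle Ru,u\rangle-\langle y,u\rangle+\lambda\big(s_{U(t)}(\theta)-\langle\theta,u\rangle\big).$$

Comparison with points of $U(t)^\theta$ shows that every limit point lies in this face and minimizes the first two terms there.

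By (6.1) and Lemma 3.1(ii), $\Lambda_U(x+\lambda\theta)-\lambda\theta\to\Lambda_{U^\theta}(x)$. Hence

$$\Lambda_{U^\theta}=\Lambda_{\tilde U^\theta}\qquad(\theta\ne0). \tag{6.9}$$

Since $\langle\theta,x-\Lambda_{U^\theta}(x)\rangle=\int_0^Ts_{U(t)}(\theta)\,dt$, we also obtain

$$\int_0^Ts_{U(t)}\,dt=\int_0^Ts_{\tilde U(t)}\,dt. \tag{6.10}$$

**Step 2: $\tilde U$ is polyhedral too.** Call the components of $\mathbb R^k\setminus\bigcup_{e\in E}e^\perp$ *chambers*. A vector in a chamber exposes a vertex of $U(t)$, so $s_{U(t)}$ is linear on each chamber.

For $\theta,\theta'$ in one chamber, the quantity

$$s_{\tilde U(t)}(\theta)+s_{\tilde U(t)}(\theta')-s_{\tilde U(t)}(\theta+\theta')$$

is nonnegative and has integral zero by (6.10). It vanishes at every continuity point of $\tilde U$. Replace $\tilde U$ by a one-sided limit at its discontinuities. Then, on each chamber $\mathcal C$,

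$$s_{U(t)}=\langle u_{\mathcal C}(t),\cdot\rangle,\qquad s_{\tilde U(t)}=\langle\tilde u_{\mathcal C}(t),\cdot\rangle.$$

Each chamber contains a basis. These vectors are therefore Lipschitz functions of the sets in the Hausdorff distance, and they inherit the time regularity in Assumption 2.

**Step 3: each edge is a scalar problem.** Let $\mathcal C,\mathcal C'$ be adjacent across $e^\perp$, with $\langle\cdot,e\rangle>0$ on $\mathcal C$. Choose $\theta$ in their common wall and on no other hyperplane. We can take $\theta\ne0$ if $k\ge2$. If $k=1$, take $\theta=0$ and use (1) in place of (6.9).

Continuity and convexity of the support function give $u_{\mathcal C}-u_{\mathcal C'}\in[0,\infty)e$. Its subdifferential at $\theta$ is $U^\theta=[u_{\mathcal C'},u_{\mathcal C}]$. Put

$$r=\langle Re,e\rangle,\qquad\alpha=\langle Ru_{\mathcal C'},e\rangle,\qquad\beta=\langle Ru_{\mathcal C},e\rangle.$$

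Minimizing over the segment gives

$$\langle g_{U^\theta}(t,y),e\rangle=\langle u_{\mathcal C'},e\rangle-\alpha/r+r^{-1}[\langle y,e\rangle]_\alpha^\beta.$$

The same holds for $\tilde U$. The components along $e$ of the two face systems are therefore scalar systems as in Lemma 3.2, with noise $e^\top\sigma\ne0$ and equal responses for large $|x|$. We conclude that $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)$ as open intervals, for almost every $t$.

Equality of their lengths gives $\tilde u_{\mathcal C}-u_{\mathcal C}=\tilde u_{\mathcal C'}-u_{\mathcal C'}$. Any two chambers are joined by a chain of adjacent ones. Hence $\tilde U(t)=U(t)+c(t)$ almost everywhere, and (6.10) gives $\int_0^Tc\,dt=0$.

An edge of $U(t)$ parallel to $e$ is exposed by a relatively open subset of $e^\perp$, so it arises from one of the walls above. For that wall the interval is nonempty, and $\alpha=\tilde\alpha$ gives $\langle Rc(t),e\rangle=0$. The edge directions of a polytope span all differences of its points. This proves (3). ∎

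#### Proof of Theorem 3.4

Take a common partition, and suppose that $v(t_0,\cdot)=\tilde v(t_0,\cdot)$ at the left end of one of its intervals $(t_0,t_1)$. This holds for $t_0=0$. Let $K,\tilde K$ be the two sets on this interval and $g,\tilde g$ the corresponding time-independent functions.

Redefine the two schedules to equal $K$ and $\tilde K$ on $(t_0-1,t_0]$. This does not change $v,\tilde v$ for $t\ge t_0$. By Lemma 3.1, the time derivative of $(Dv)g(v)$ is in $L^p_{\mathrm{loc}}$ for $t_0-1<t<t_1$. Then (P1) gives $v_t\in W^{1,2}_{p,\mathrm{loc}}$ there. Thus $v_t(t_0,\cdot)$ is $C^1$, and (3.2) holds pointwise. The same is true of $\tilde v$.

Subtracting the equations at $t_0$ gives

$$v_t-\tilde v_t=(Dv)\big(g(v)-\tilde g(v)\big).$$

The map $v(t_0,\cdot)$ is a $C^2$ diffeomorphism by Lemma 3.1. Hence $g-\tilde g$ is $C^1$. Equivalently, $\Pi_K-\Pi_{\tilde K}$ is $C^1$, where projections and distances refer to $\langle R\cdot,\cdot\rangle$.

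Suppose $u\in\operatorname{int}K\setminus\tilde K$, and put $u_\lambda=u+\lambda(u-\Pi_{\tilde K}u)$ for $\lambda\ge0$. The projection $\Pi_{\tilde K}u_\lambda$ is constant, so $u_\lambda-\Pi_Ku_\lambda$ is $C^1$ in $\lambda$. It vanishes until the ray leaves $K$, at some $\lambda_0>0$.

A supporting hyperplane at the exit point is transversal to the ray, because $u$ is interior. Therefore $\operatorname{dist}(u_\lambda,K)\ge c(\lambda-\lambda_0)$ for $\lambda>\lambda_0$, with $c>0$. This contradicts differentiability at $\lambda_0$.

Thus $K\subset\tilde K$. In particular $\tilde K$ has interior, and symmetry gives $K=\tilde K$.

On $(t_0,t_1)$, the bounded function $V=v-\tilde v$ now satisfies

$$\Big|V_t+\tfrac12\sum a_{ij}\partial_{ij}V\Big|\le C(|V|+|DV|),\qquad V(t_0,\cdot)=0.$$

After a linear change of variables, apply (P4) in two opposite half-spaces. This gives $V(t_1,\cdot)=0$, and induction over the partition finishes the proof. ∎

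#### Proof of Theorem 3.5

**Step 1: mixtures of constraints.** Let $\mathcal Y$ be the set of measures $\nu=dt\,\nu_t(db)$ on $[0,T]\times\bar I$, where each $\nu_t$ is a probability measure. It is compact and metrizable in the weak topology. Put

$$g_\nu(t,y)=\int[y]_{-b}^b\,\nu_t(db).$$

These functions satisfy Assumption 1 with $L=1$ and vanish at $y=0$. By Lemma 3.1(ii), $\nu\mapsto\Lambda_{g_\nu}(x)$ is continuous for each $x$.

Let $\operatorname{Var}(\nu_t)$ be the variance of $b/(1+b)\in[0,1]$ under $\nu_t$, and set

$$\mathcal V(\nu)=\int_0^T\operatorname{Var}(\nu_t)\,dt.$$

This functional is upper semicontinuous. Indeed, the integrated second moment is continuous, and the mean depends weakly continuously on $\nu$ in $L^2(0,T)$. The zeros of $\mathcal V$ are exactly the measures $dt\,\delta_{b(t)}$.

**Step 2: mixtures with the prescribed response.** Let $\Xi^0$ be the solution of (6.2) associated with $g_m$. It is odd in $q$ by symmetry, and it is $C^{1,2}$ for $t<T$ by Lemma 3.1 and (3.2). It is smooth on $(0,T)\times I$ by interior regularity, since $g_m''=-m$ on $I$.

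Consider functions $\Xi=\Xi^0+\psi$ such that $\Xi_q>0$, $\psi$ is smooth and odd in $q$, and the restriction of $\psi_q$ to $q\ge0$ has compact support in $(0,T)\times I$. Define

$$g^\Xi=g_m-\psi_t+\frac a2\Big(\frac1{\Xi_q}-\frac1{\Xi_q^0}\Big)_q,\qquad \mu=-g^\Xi_{qq}\quad\text{on }[0,T]\times I. \tag{6.11}$$

Let $\mathcal S$ be the set of everywhere positive functions $\mu$ obtained in this way. It contains $m$.

For $\mu\in\mathcal S$, the function $g^\Xi$ is odd. On $q>0$, the difference $g_q^\Xi-g_m'$ has compact support in $(0,T)\times I$. Consequently,

$$\int_I\mu(t,b)\,db=1,\qquad g_q^\Xi(t,q)=\int_{I\cap(q,\infty)}\mu(t,b)\,db\quad(q>0).$$

Thus $\mathcal S\subset\mathcal Y$ and $g^\Xi=g_\mu$.

By construction, $\Xi$ solves (6.2) with $g_\mu$. Its inverse solves (3.2) and has a bounded spatial derivative. Itô's formula and uniqueness for (1.3) show that this inverse, at time zero, is $\Lambda_{g_\mu}$. Since $\psi(0,\cdot)=0$, we obtain $\Lambda_{g_\mu}=\Lambda_{g_m}$. By continuity,

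$$\Lambda_{g_\nu}=\Lambda_{g_m}\qquad\text{for all }\nu\in\overline{\mathcal S}. \tag{6.12}$$

**Step 3: concentration by fast oscillation.** We claim that, for every $\varepsilon>0$, each $\mu\in\mathcal S$ is a limit of elements of $\mathcal S\cap\{\mathcal V<\varepsilon\}$.

Choose $\chi\in C_c^\infty(0,T)$ and $\phi\in C_c^\infty(I)$ with values in $[0,1)$, such that $\{\phi>0\}$ is a nonempty interval and

$$\int_0^T\big(1-\chi(t)\lambda(t)\big)\,dt<\varepsilon,\qquad\text{where }\lambda(t)=\int_I\phi\mu\,db.$$

Put $\Phi(t,b)=\lambda(t)^{-1}\int_0^b\phi\mu\,db'$. For a smooth nonnegative $1$-periodic function $\varpi$ of mean one, define

$$\pi(s,t,b)=\chi(t)\phi(b)\mu(t,b)\big(\varpi(\Phi(t,b)-s)-1\big).$$

This function is smooth and has compact support in $(t,b)$. It satisfies

$$\int_I\pi\,db=0,\qquad\int_0^1\pi\,ds=0,\qquad\mu+\pi\ge(1-\chi\phi)\mu>0. \tag{6.13}$$

Let $\varpi$ concentrate at the integers. For each $s\in(0,1)$, the probability measure $(\mu+\pi)\,db$ then converges to

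$$(1-\chi\phi)\mu\,db+\chi\lambda\,\delta_{\Phi(t,\cdot)^{-1}(s)}.$$

This measure has an atom of mass $\chi\lambda$, so its variance is at most $1-\chi\lambda$. By dominated convergence, we can fix $\varpi$ such that

$$\int_0^T\!\!\int_0^1\operatorname{Var}\big((\mu+\pi)\,db\big)\,ds\,dt<\varepsilon. \tag{6.14}$$

For $q\ge0$, set

$$\Psi(s,t,q)=\int_0^s\!\!\int_0^q(q-b)\,\pi(s',t,b)\,db\,ds',$$

and extend it oddly in $q$. By (6.13), $\Psi$ is periodic in $s$. On $q\ge0$, its derivative $\Psi_q$ is supported in a fixed compact subset of $(0,T)\times I$, and $\Psi_{sqq}=\pi$.

Let $\Xi$ correspond to $\mu$, and put

$$\Xi^j(t,q)=\Xi(t,q)+j^{-1}\Psi(jt,t,q).$$

Every spatial derivative of the perturbation is $O(1/j)$. Hence $\Xi_q^j>0$ for large $j$, and (6.11) gives

$$\mu^j(t,b)=\mu(t,b)+\pi(jt,t,b)+O(1/j).$$

The error is uniform and supported in the same compact set. On this set, $\mu+\pi$ has a positive lower bound. Thus $\mu^j\in\mathcal S$ for large $j$.

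Periodic averaging gives $\mu^j\to\mu$ in $\mathcal Y$. It also shows that $\mathcal V(\mu^j)$ converges to the left side of (6.14). The claim follows.

**Step 4: Baire's theorem.** The sets $\{\mathcal V<1/j\}$ are open and dense in the compact metric space $\overline{\mathcal S}$. Hence $\{\mathcal V=0\}$ is a dense $G_\delta$ subset of it.

The space $\overline{\mathcal S}$ has no isolated point. Such a point would belong to both dense sets $\mathcal S$ and $\{\mathcal V=0\}$, which are disjoint. A dense $G_\delta$ subset of a nonempty perfect compact metric space has the cardinality of the continuum.

Each of its elements has the form $dt\,\delta_{b(t)}$, and (6.12) gives the required response. ∎

### 6.2 Facts on parabolic equations

Facts (P1)–(P3) can be found in [16, Chapters II–IV] and [17, Chapters VI–VII]. Fact (P4) is the backward uniqueness theorem of [18, Section 5].

**(P1)** Let $1<p<\infty$. An $L^p_{\mathrm{loc}}$ solution of a nondegenerate constant-coefficient heat equation with right side in $L^p_{\mathrm{loc}}$ belongs to $W^{1,2}_{p,\mathrm{loc}}$, with the corresponding interior estimate. If $p>k+2$, a $W_p^{1,2}$ function on a box and its spatial gradient are continuous up to the boundary. The gradient is uniformly Hölder in space with exponent $1-(k+2)/p$.

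**(P2)** On a closed bounded rectangle, let $A$ be continuous and positive, $A_1$ bounded, and $A_0\in L^p$ with $p>3$. The equation $\rho_s=A\rho_{qq}+A_1\rho_q+A_0\rho$, with zero lateral data and smooth compactly supported initial data, has a unique solution in $W_p^{1,2}$.

**(P3)** If, in addition, $A_q$ is bounded, the operator $\partial_s-A\partial_{qq}-A_1\partial_q$ obeys the comparison principle for continuous weak subsolutions and supersolutions. A nonnegative supersolution that vanishes at an interior point vanishes at all earlier times in the rectangle.

**(P4)** Let $V$ be a bounded continuous vector-valued function on the product of $[0,t_1]$ and a half-space. Suppose that $V_t$, $DV$ and $D^2V$ are square integrable on bounded subsets. If $|V_t+\Delta V|\le C(|V|+|DV|)$ and $V(0,\cdot)=0$, then $V\equiv0$.
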